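# The Curse of Multiagents Returns: Optimal Equilibrium Regret in Fixed and Time-Varying Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-approximate (coarse) correlated equilibrium of a general-sum Markov game can be learned from order $1/\varepsilon^2$ episodes, with no exponential dependence on the number of players. We ask whether this extends to *equilibrium regret*, the sum of the equilibrium gaps of the Markov policies played in $T$ episodes. We show that it does not. There are fixed games with $O(\log T)$ players, states and steps, and two actions per player, on which every algorithm has regret $\widetilde\Omega(T^{2/3})$. Hence any $\sqrt T$ bound needs an exponential prefactor. For games that change with total variation $\Delta$ and $L$ switches, we strengthen the lower bound to $\widetilde\Omega(T^{2/3}+\min\{\Delta^{1/4}T^{3/4},L^{1/3}T^{2/3}\})$. We then match this rate with a polynomial prefactor and without knowledge of $\Delta$ or $L$, improving the previous parameter-free rates $\Delta^{1/5}T^{4/5}$ and $L^{1/4}T^{3/4}$.

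## 1. Introduction

The number of joint actions in a Markov game grows exponentially with the number of players. Avoiding this *curse of multiagents* is a central goal of multi-agent reinforcement learning. For sample complexity, the goal has been reached: coarse correlated equilibria (CCE) and correlated equilibria (CE) can be learned from $\mathrm{poly}/\varepsilon^2$ episodes (Jin et al., 2021; Song et al., 2022), even if the output must be Markov (Cui et al., 2023; Wang et al., 2023).

Less is known when the policies played during learning also count. Optimistic value iteration has equilibrium regret of order $\sqrt T$, but its prefactor grows with the number of joint actions (Liu et al., 2021). Running a sample-efficient learner and committing to its output gives a polynomial prefactor, but only the rate $T^{2/3}$.

The same gap appears in time-varying games. Jiang et al. (2024) avoid the curse with regret $\widetilde O(\Delta^{1/4}T^{3/4})$ for known variation $\Delta$, and $\widetilde O(\Delta^{1/5}T^{4/5})$ for unknown $\Delta$. A single agent can achieve $\widetilde O(\Delta^{1/3}T^{2/3})$ in both cases (Wei and Luo, 2021). To our knowledge, the only lower bounds available for CCE and CE were the single-agent ones, so the optimal rates were open even for a fixed game.

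We determine these rates up to logarithmic factors (Table 1). The main result is a lower bound showing that none of the single-agent rates is attainable with a polynomial prefactor. It holds for a centralized learner with unlimited computation that observes the rewards of all players.

**Table 1.** Rates of CCE and CE regret when the prefactor must be polynomial in the numbers of players, states, steps and individual actions. Logarithms are omitted, and the last two columns omit the fixed-game term.

| | Fixed game | Variation $\Delta$ | $L$ switches |
|---|---|---|---|
| Previous lower bound (one agent) | $\sqrt T$ | $\Delta^{1/3}T^{2/3}$ | $\sqrt{LT}$ |
| Previous parameter-free upper bound | $T^{2/3}$ | $\Delta^{1/5}T^{4/5}$ | $L^{1/4}T^{3/4}$ |
| **Lower bound (Theorem 3)** | $T^{2/3}$ | $\Delta^{1/4}T^{3/4}$ | $L^{1/3}T^{2/3}$ |
| **Parameter-free upper bound (Theorem 5)** | $T^{2/3}$ | $\Delta^{1/4}T^{3/4}$ | $L^{1/3}T^{2/3}$ |

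**Techniques.** We hide exponentially many passwords in the joint action space. Each is revealed only through reward differences of size $\varepsilon$, so learning it takes order $1/\varepsilon^2$ visits. An equilibrium uses only a few passwords. However, a policy with small gap can visit a new password only if it already knows certain others, and these dependencies form a binary counter too long to run through. The learner must therefore pay about $\varepsilon$ in every episode, or pay a nearly constant amount for each of $1/\varepsilon^2$ visits.

The main device is a *sensor*. It forces the players at one state to report what the policy does at a later state, without giving the learner a cheap way to reach that state. We build it from a small zero-sum game in which entering the later state is an effective threat but is costly to carry out.

**Related Work.** The closest work is Jiang et al. (2024). We use their protocol and their learning and testing oracles. They also observed that testing a small gap can cost constant regret per episode. Our algorithm reschedules their random multi-scale tests, an approach that goes back to Auer et al. (2019) and Wei and Luo (2021). The single-agent lower bound for variation is due to Besbes et al. (2014).

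Costly information is the source of $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al., 2006) and in revealing POMDPs (Chen et al., 2023), and Foster et al. (2023a) relate equilibrium learning to partial monitoring. Using players as comparison gates is standard in hardness proofs for equilibria (Daskalakis et al., 2009; 2023). Binary counters appear in lower bounds for policy iteration (Friedmann, 2009; Fearnley, 2010).

Exponential lower bounds are known for Nash equilibria (Rubinstein, 2016) and for sparse mixtures of product policies (Foster et al., 2023b). They do not apply here, because we allow correlated Markov policies, for which equilibria are learnable with polynomially many samples.

**Organization.** Section 2 defines the problem. Section 3 constructs the hard games, and Section 4 gives the algorithm. Section 5 states the guarantees, Section 6 concludes, and the appendices contain the proofs.

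## 2. Problem Setup and Notations

A Markov game $G$ has $m$ players with at most $A$ actions each, $S$ states, horizon $H$ and a fixed initial state. Transitions and random rewards in $[0,1]$ depend on the step, the state and the joint action. A *Markov policy* $\pi$ assigns to each step and state a possibly correlated distribution over joint actions. With $V_i^G$ denoting the expected return of player $i$, the CCE gap is
$$\mathrm{Gap}^G(\pi)=\max_i\max_{\sigma_i}\big(V_i^G(\sigma_i,\pi_{-i})-V_i^G(\pi)\big),$$
where $\sigma_i$ ranges over the Markov policies of player $i$. The CE gap also lets the deviation depend on the currently recommended action, so it is at least the CCE gap.

A sequence $G_1,\dots,G_T$ is fixed in advance. In episode $t$, the learner chooses a Markov policy $\pi_t$, possibly at random. It then observes one trajectory of $\pi_t$ in $G_t$, including all actions and rewards. Writing $\mathrm{Gap}_t=\mathrm{Gap}^{G_t}$, the equilibrium regret is
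$$\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{Gap}_t(\pi_t).$$

The non-stationarity measures are
$$\Delta=\sum_{t<T}\|G_{t+1}-G_t\|_1,\qquad L=\sum_{t<T}\mathbf 1\{G_{t+1}\ne G_t\},$$
where $\|\cdot\|_1$ sums the absolute differences of all transition probabilities and mean rewards. By the simulation lemma, either gap satisfies
$$|\mathrm{Gap}^G(\pi)-\mathrm{Gap}^{G'}(\pi)|\le 2H\|G-G'\|_1.\tag{1}$$

**Notations.** We write $\Delta(I)$ for the variation within an interval $I$, and
$$\rho(T,\Delta,L)=T^{2/3}+\min\{\Delta^{1/4}T^{3/4},\,L^{1/3}T^{2/3}\}.$$
For $x\in[0,1]$, let $\omega(x)=\min\{x,1-x\}$ be its distance to the nearest bit. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log T$.

## 3. What Makes Exploration Expensive?

Fix $T\ge2$ and set
$$n=\lceil2\log_2T\rceil+4,\quad N=2n,\quad k=12n,\quad K=80,\quad \kappa=\tfrac1K,\quad \delta=4\kappa=\tfrac1{20},\quad Z=(K+1)N.$$
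A *secret of level* $h\in[n]$ is a string $u\in\{0,1\}^{N-h}$. The game has three parameters:

- a number $\varepsilon\in(0,1/2]$;
- a *tag* $z=(z_{n+1},\dots,z_N)\in\{0,1\}^n$, which is also a secret of level $n$;
- a table $f$ that assigns a *password* $f(u)\in\{0,1\}^k$ to each secret $u$.

Only $f$ is hidden from the learner. We describe rewards in $[-2,2]$. Applying $r\mapsto(r+2)/4$ at every step and state moves them into $[0,1]$ and divides all gaps by four.

### 3.1 The Game

**States.** There are a *hub* $s_0$, which is the initial state, *locks* $s_1,\dots,s_n$, *tag states* $s_{n+1},\dots,s_N$, *readers* $r^\beta_j$ for $\beta\in\{0,1\}$ and $j\in[N]$, and an absorbing sink. State $s_j$ is active at step $2j+1$, and $r_j^\beta$ is active at step $2j$. At every other step, a state loops to itself with zero rewards. Visits, actions and policies at a state always refer to its active step. Unspecified rewards are zero, and unspecified transition probability goes to the sink. Thus $S=3N+2$ and $H=2N+1$.

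**Players.** All actions are bits. There are $k$ *password players*, and one *tag player* for each tag state. Each pair $(\beta,j)$ has a *sensor* made of $K+3$ players: a *threshold player* for each $\theta\in\{\kappa,2\kappa,\dots,1\}$, a *guesser*, and two *challengers* labeled $+$ and $-$. In total, $m=345n$.

**Sensors.** Each state $s_j$ with $j\ge1$ has an output bit $\phi_j$, a function of the joint action that is defined below. Sensor $(\beta,j)$ is meant to report the mean of $\phi_j$. Sensor $(0,j)$ is *used* at the hub, and sensor $(1,j)$ is used at every lock $s_h$ with $h<j$. Sensor $(\beta,j)$ works as follows.

1. At a state where it is used, its *reading* $\hat b_j$ is the fraction of its threshold players who play 1. The game moves to $r_j^\beta$ with probability $K(1+\hat b_j)/(2Z)$. Threshold player $\theta$ receives $-\theta/(2Z)$ if it plays 1.

2. At $r_j^\beta$, let $g,c^+,c^-$ be the actions of its guesser and challengers. The game moves to $s_j$ with probability $(c^++c^-)/2$; we call this transition a *leak*. Each of its threshold players receives $g$. Challenger $+$, challenger $-$ and the guesser receive, respectively,
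$$-\tfrac12c^+(g+\kappa),\qquad \tfrac12c^-(g-\kappa),\qquad \tfrac12(c^+-c^-)g.$$

3. At $s_j$, challenger $\pm$ receives $\pm\phi_j$.

**Locks.** At $s_h$ with $h\in[n]$, the readings determine the *address* $u=(\mathbf 1\{\hat b_j>1/2\})_{j=h+1}^N$, and we say that the secret $u$ is *visited*. Let $w\in\{0,1\}^k$ be the actions of the password players. The output is $\phi_h=\mathbf 1\{w=f(u)\}$. Password player $\ell$ receives an independent $\pm1$ reward with mean $\varepsilon\mathbf 1\{w_\ell=f(u)_\ell\}$.

**Tag states.** At $s_j$ with $j>n$, the output $\phi_j$ is the action of tag player $j$. This player receives $\varepsilon$ if it plays $z_j$ and all other players play 0. Every other player pays an additional $\varepsilon$ if it plays 1.

**Hub.** For each $j\in[N]$ whose *door* is open, the game moves from $s_0$ to $s_j$ with probability $1/Z$. Doors to tag states are always open. Door $h\in[n]$ is open exactly when the readings at the hub satisfy at least one of two conditions.

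- **Verify:** $\hat b_h\ge3\delta$, and $\omega(\hat b_j)\le7\delta$ for all $j>h$.
- **Advance:** $\omega(\hat b_j)\le5\delta$ for all $j\in[N]$, and $\hat b_i>1/2$ for all $i<h$.

The outgoing probabilities at the hub or a lock sum to at most $(KN+N)/Z=1$. Every transition leads to the sink or to a state with a later active step.

### 3.2 Secrets and Prerequisites

The Advance condition gives access to an unsolved lock once all earlier locks are solved. But the address of each earlier lock records which later locks are solved. Solving a lock therefore changes the passwords of all earlier ones. The next definition captures this dependence.

**Definition 1.** Let $u$ be a secret of level $h$. Its *prerequisites* are the secrets $1^r0u$ for $0\le r\le h-2$. A policy $\pi$ *knows* $u$ if $\pi(w=f(u)\mid s_h)>\delta$. A visit to $u$ under $\pi$ is *premature* if $\pi$ does not know $u$ and also fails to know some prerequisite of $u$.

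## 4. Proposed Algorithm

The upper bound uses two published subroutines. The lower bound does not depend on them.

**Proposition 2** (Jiang et al., 2024; Assumptions 1 and 2, instantiated in their Table 1). *For CCE and for CE, there are a number $c=\mathrm{poly}(m,S,A,H,\log T)\ge2H$ and two procedures with the following properties. A call with accuracy $\eta\in(0,1]$ occupies an interval $I$ of $\lceil c/\eta^2\rceil$ episodes, and with probability at least $1-T^{-3}$:*

- *$\mathrm{Learn}(\eta)$ returns a Markov policy $\pi$ with $\mathrm{Gap}_t(\pi)\le\eta+c\Delta(I)$ for some $t\in I$.*
- *$\mathrm{Test}(\pi,\eta)$ accepts if $\mathrm{Gap}_t(\pi)\le2\eta-c\Delta(I)$ for all $t\in I$. It rejects if $\mathrm{Gap}_t(\pi)>4\eta+c\Delta(I)$ for all $t\in I$.*

Here we merged their constants, ran their test with tolerance $2\eta$, and padded shorter calls.

> **Algorithm 1**
>
> 1. Set $\varepsilon=1/2$. (This starts an *epoch*.)
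> 2. Set $\pi=\mathrm{Learn}(\varepsilon)$. (This starts a *run*.)
> 3. Repeat the following *slot* $\varepsilon^{-3}$ times.
>    - Draw at most one $\eta\in\{1,\frac12,\frac14,\dots,\varepsilon\}$, where $\eta$ has probability $\varepsilon\eta^2$.
>    - If nothing is drawn, play $\pi$ for one episode.
>    - Otherwise call $\mathrm{Test}(\pi,\eta)$, and go to line 1 if it rejects.
> 4. Halve $\varepsilon$ and go to line 2.

The schedule balances three costs of order $\varepsilon^{-2}$ per run: learning, playing an $\varepsilon$-equilibrium, and testing at each scale. A persistent gap of order $\eta$ is found after about $1/(\varepsilon\eta^2)$ slots, which costs no more. Tests never overlap, so none has to be paused or aborted.

## 5. Theoretical Guarantees and Analysis

### 5.1 Performance Guarantees

We begin with the lower bound.

**Theorem 3 (Lower Bound).** *There is a universal constant $c_0>0$ with the following property. For every $T\ge2$, every $\Delta,L\in[0,T]$ and every learner, there is a sequence of games with $A=2$ and $m,S,H=O(\log T)$, with variation at most $\Delta$ and at most $L$ switches, on which*
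$$\mathbb E[\mathrm{Reg}_T]\ \ge\ \frac{c_0\,\rho(T,\Delta,L)}{\log^5T}.$$
*This holds for the CCE gap, and hence also for the CE gap.*

Only mean rewards change along the hard sequence, and the learner may be told all the changes in advance. Setting $\Delta=L=0$ gives the result for fixed games.

**Corollary 4.** *For every $\alpha>0$, no learner has expected regret at most $2^{o(m+S+H)}\,T^{2/3-\alpha}$ on all fixed Markov games with two actions per player.*

Indeed, such a prefactor is $T^{o(1)}$ on the games of Theorem 3. Thus explore-then-commit has the best exponent among algorithms that avoid the curse of multiagents. The next theorem shows that the whole lower bound is attained.

**Theorem 5 (Upper Bound).** *For CCE and for CE, Algorithm 1 guarantees, without knowing $\Delta$ or $L$,*
$$\mathbb E[\mathrm{Reg}_T]=O\big(Hc^2\log T\cdot\rho(T,\Delta,L)\big).$$

### 5.2 Key Ideas for Analysis

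Theorem 3 rests on three lemmas. In them, $\gamma$ is the CCE gap of a Markov policy $\pi$ in the game of Section 3, before rescaling, and
$$B=6K^2ZN=O(n^2),\qquad D=120\,knZB=O(n^5),\qquad \nu=\lfloor1/(4\varepsilon^2)\rfloor.$$

**Lemma 6.** *If $\gamma\le\varepsilon/D$, then $\pi$ knows the secret $z$.*

**Lemma 7.** *The expected number of premature visits in one episode of $\pi$ is at most $22nZB\gamma$.*

**Lemma 8.** *Draw the passwords independently and uniformly, and fix any learner and any sequence of tags. With probability at least $1/2$, for all $t\le T$, every secret known by $\pi_t$ was visited at least $\nu$ times before episode $t$.*

*Proof Sketch of Theorem 3.* To avoid paying about $\varepsilon$ per episode, the learner must know $z$. The secret $z$ has more iterated prerequisites than can be visited in $T$ episodes. So some secret must be learned while one of its prerequisites is unknown, and this takes $\nu$ premature visits. The regret is therefore $\widetilde\Omega(\min\{\varepsilon T,\varepsilon^{-2}\})$. Changing one bit of $z$ costs only $O(\varepsilon)$ variation and calls for a disjoint set of secrets, so the argument repeats with each new tag. ∎

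## 6. Discussions and Future Directions

Sample complexity and regret behave differently in Markov games with many players. An equilibrium can be found at the usual statistical rate, but finding it may require playing far from equilibrium for order $1/\varepsilon^2$ episodes.

Our lower bound uses the Markov property of the played policies: a sensor works because play at a state cannot depend on how the state was reached. Whether history-dependent correlation permits $\sqrt T$ equilibrium regret with a polynomial prefactor remains open. We have also not optimized the polynomial and logarithmic factors.

## A. Proofs for Section 5

### A.1 Proof of Theorem 3 (Lower Bound)

**The sequence.** Let
$$J=\max\big\{1,\lfloor\min\{L,\Delta^{3/4}T^{1/4}\}\rfloor\big\}\le T,\qquad \varepsilon=\tfrac12(J/T)^{1/3}.$$
Split $[T]$ into $J$ segments, each of length at least $T/(2J)$. Give them distinct tags along a Gray code, so that consecutive tags differ in one bit. This is possible because $2^n\ge T$. All segments share one uniformly random table $f$.

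Flipping one bit of the tag changes exactly two mean rewards, each by $\varepsilon/4$ after rescaling. If $J=1$, the game is fixed. Otherwise there are $J-1\le L$ switches, and the variation is at most $J\varepsilon\le J^{4/3}T^{-1/3}\le\Delta$.

**Each segment has a cost.** We work before rescaling. All gaps are nonnegative by Lemma 9 below. Call a secret *exposed* if it is visited at least $\nu\ge1$ times in the $T$ episodes. Assume the event of Lemma 8, and consider a segment with tag $z$.

If $z$ is not exposed, then no $\pi_t$ knows it. By Lemma 6, the regret in this segment is at least
$$\frac{\varepsilon}{D}\cdot\frac{T}{2J}=\frac{(T/J)^{2/3}}{4D}.$$

Suppose instead that $z$ is exposed. Every binary string ending in 0 is a concatenation of blocks $1^r0$. So taking prerequisites repeatedly, starting from $z$, yields all strings $vz$ such that $|v|\le n-1$ and $v$ is empty or ends in 0. There are $2^{n-1}\ge8T^2>nT$ of them, while there are at most $nT$ visits in total. Hence some exposed secret $u$ with suffix $z$ has a prerequisite $u'$ that is not exposed.

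No $\pi_t$ knows $u'$. Also, $\pi_t$ does not know $u$ in the episodes that contain the first $\nu$ visits to $u$. These visits are therefore premature, and their number is $\nu\ge\frac12(T/J)^{2/3}$.

**Summing over segments.** Let $X$ be the total number of premature visits. Different segments give secrets with different suffixes, so no visit is counted twice. With probability at least $1/2$, we therefore have
$$J\,(T/J)^{2/3}\le4D\,\mathrm{Reg}_T+2X.$$
The right side is always nonnegative. Applying Lemma 7 conditionally on $f$ and the past in each episode gives $\mathbb E[X]\le22nZB\,\mathbb E[\mathrm{Reg}_T]$. Since $44nZB\le D$, we obtain
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{J^{1/3}T^{2/3}}{10D}.$$
Some fixed table $f$ attains this bound. Finally, $J^{1/3}T^{2/3}=\Omega(\rho(T,\Delta,L))$, $D=O(\log^5T)$, and rescaling loses a factor of four. ∎

### A.2 Proof of Theorem 5 (Upper Bound)

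Write $\rho=\rho(T,\Delta,L)$, and set $G_t=G_T$ for $t>T$. Let $\mathcal E$ be the event that every call to Learn or Test meets its guarantee. There are at most $T$ calls, so $\Pr(\mathcal E^c)\le T^{-2}$. Let $W$ be the sum of $\varepsilon^{-2}$ over all runs that start by episode $T$.

**Bounding $W$.** Suppose epoch $e$ has length $T_e$, variation $\Delta_e$ and final accuracy $\varepsilon_e$. It contributes at most $\frac43\varepsilon_e^{-2}$ to $W$. Also $\varepsilon_e^{-3}\le8T_e$, because either $\varepsilon_e=1/2$ or the preceding run was completed. In particular, $W=O(T)$ always.

On $\mathcal E$, inequality (1) gives $\mathrm{Gap}_t(\pi)\le\varepsilon_e+2c\Delta_e$ throughout the final run of the epoch. If $\Delta_e\le\varepsilon_e/(3c)$, this is at most $2\varepsilon_e-c\Delta_e$, so every test in that run accepts. Hence each epoch except the last has $\Delta_e>\varepsilon_e/(3c)$. There are at most $L$ such epochs, and each satisfies
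$$\varepsilon_e^{-2}\le\min\big\{4T_e^{2/3},\ (3c\Delta_e)^{1/4}(8T_e)^{3/4}\big\}.$$
The last epoch contributes $O(T^{2/3})$. Hölder's inequality now gives $\mathbb E[W]=O(c^{1/4}\rho)$.

**Learning and testing.** Learning takes at most $2cW$ episodes. There are $O(\log T)$ scales, so a slot spends $O(c\varepsilon\log T)$ episodes on testing in conditional expectation. A run has at most $\varepsilon^{-3}$ slots, and gaps are at most $H$. The expected regret of all these episodes is thus $O(Hc\log T)\,\mathbb E[W]$.

**Playing $\pi$.** Consider a slot that starts at episode $t$, and let $g=\mathrm{Gap}_t(\pi)$. Slots with $g\le6\varepsilon$ contribute at most $6W$. For any other slot, define its *size* as the largest $\eta\in\{1,\frac12,\dots,\varepsilon\}$ with $g>6\eta$. Then $g\le12H\eta$. Call the slot *calm* if the $\lceil c/\eta^2\rceil$ episodes starting at $t$ have variation at most $\eta/c$. Size and calmness are determined before the slot's random draw.

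A calm slot of size $\eta$ draws exactly $\eta$ with probability $\varepsilon\eta^2$. Call this a *hit*. By the tower rule,
$$\mathbb E\Big[\sum_{\text{calm slots}}12H\eta\Big]=\mathbb E\Big[\sum_{\text{hits}}\frac{12H}{\varepsilon\eta}\Big]\le\mathbb E\Big[\sum_{\text{hits}}\frac{12H}{\varepsilon^2}\Big].$$
During the test of a hit, (1) shows that the gap of $\pi$ stays above $5\eta$. On $\mathcal E$ the test rejects, so each run has at most one hit. Off $\mathcal E$ the last sum is $O(HT^{5/3})$. Calm slots therefore contribute at most $12H\,\mathbb E[W]+O(H)$.

Each pair of consecutive episodes lies in at most $2c/\eta^2$ windows of length $\lceil c/\eta^2\rceil$. So at most $(2c/\eta^2)\min\{L,c\Delta/\eta\}$ slots of size $\eta$ are not calm. Splitting the sizes at $\eta_0=\rho/T$, these slots contribute at most
$$12H\eta_0T+O\big(Hc^2\min\{L/\eta_0,\ \Delta/\eta_0^2\}\big).$$
If the minimum in $\rho$ is the term in $L$, then $L/\eta_0\le L^{2/3}T^{1/3}\le\rho$. Otherwise $\Delta\le T$, and $\Delta/\eta_0^2\le\sqrt{\Delta T}\le\rho$. Adding all contributions proves the theorem. ∎

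## B. Key Lemmas

Fix a game from Section 3 and a Markov policy $\pi$ with CCE gap $\gamma$. Let $d(s)$ be the probability that an episode visits $s$. Define
$$b_j=\mathbb E_{a\sim\pi(s_j)}[\phi_j(a)],\qquad u^h=(\mathbf 1\{b_j>1/2\})_{j=h+1}^N.$$
These are defined even when $d(s_j)=0$. A reading $\hat b_j$ is *accurate* if $|\hat b_j-b_j|\le\delta$. An episode is *faulty* if it contains a leak or an inaccurate reading.

### B.1 Reference Deviations

Let $\sigma_i$ be a Markov policy of player $i$, and let $Q_i$ be that player's action-value function under $(\sigma_i,\pi_{-i})$. Telescoping the corresponding value function along a trajectory of $\pi$ gives the performance difference identity (Kakade and Langford, 2002):
$$\sum_s d(s)\,\mathbb E_{a\sim\pi(s),\,a_i'\sim\sigma_i(s)}\big[Q_i(s,a_i',a_{-i})-Q_i(s,a)\big]=V_i(\sigma_i,\pi_{-i})-V_i(\pi)\le\gamma.\tag{2}$$
We call the summand the *gain* at $s$. We now choose a *reference deviation* for each player. It plays 0 wherever nothing else is specified, so the deviating player never pays a penalty at a tag state. All gains not listed below are zero, because the player's action there affects neither its own reward nor the transition.

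**Threshold players.** Fix sensor $(\beta,j)$, and let $x$ be the probability that its guesser plays 1 at $r_j^\beta$. Player $\theta$ deviates to $\mathbf 1\{x>\theta\}$ wherever the sensor is used.

Under this deviation, the player's value at $s_j$ is zero, so its value at $r_j^\beta$ is $x$. If $\beta=0$, its action also affects the doors. This does not matter, because its value at every lock and tag state is then zero. Playing 1 rather than 0 therefore changes $Q_i$ by exactly $(x-\theta)/(2Z)$, whatever the others play. The gain at a state $s$ that uses the sensor is
$$d(s)\,\frac{|x-\theta|}{2Z}\,\pi\big(a_i\ne\mathbf 1\{x>\theta\}\mid s\big)\ \ge0.\tag{3}$$

**Challengers and guesser.** Both challengers deviate to 0. The guesser deviates to a Bernoulli$(b_j)$ action at $r=r_j^\beta$. Since $\phi_j$ does not depend on the challengers' actions, their values at $s_j$ are $\pm b_j$. Up to terms independent of the player's own action, the three action values at $r$ are
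$$\tfrac12c^+(b_j-g-\kappa),\qquad\tfrac12c^-(g-b_j-\kappa),\qquad\tfrac12(c^+-c^-)g.$$
The three gains at $r$ thus sum to
$$\frac{d(r)}2\,\mathbb E\big[-c^+(b_j-g-\kappa)-c^-(g-b_j-\kappa)+(c^+-c^-)(b_j-g)\big]=\kappa\Pr(\text{leak from }r)\ \ge0.\tag{4}$$

**Password players.** Player $\ell$ deviates to $f(u^h)_\ell$ at each lock $s_h$. Password actions do not affect transitions. So the $k$ gains at $s_h$ sum to at least
$$\varepsilon\,d(s_h)\big[\pi(u=u^h,\ w\ne f(u^h)\mid s_h)-k\,\pi(u\ne u^h\mid s_h)\big].\tag{5}$$

**Tag states.** Tag player $j$ deviates to $z_j$ at $s_j$. Every player's gain at $s_j$ is nonnegative. On a joint action with $\phi_j\ne z_j$, either some other player plays 1 and gains $\varepsilon$, or the tag player gains $\varepsilon$. So the gains at $s_j$ sum to at least
$$\varepsilon\,d(s_j)\,\pi(\phi_j\ne z_j\mid s_j).\tag{6}$$

### B.2 Sensors Rarely Fail

**Lemma 9.** *We have $\gamma\ge0$, and an episode is faulty with probability at most $B\gamma$. If a non-faulty episode visits lock $s_h$, then $\omega(b_j)\le8\delta$ for all $j>h$, and the address is $u^h$.*

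*Proof.* All gains of a threshold player are nonnegative, so (2) gives $\gamma\ge0$.

Fix sensor $(\beta,j)$, with $r$ and $x$ as above. Summing (2) over its guesser and challengers and using (4) gives
$$\Pr(\text{leak from }r)\le3K\gamma.$$
Now let challenger $\pm$ deviate to 1 at $r$ instead. This adds $d(r)(\pm(b_j-x)-\kappa)/2$ to the sum in (4). Choosing the better sign gives
$$d(r)\,(|b_j-x|-\kappa)\le6\gamma.\tag{7}$$

We bound the expected number of inaccurate readings of this sensor in two cases.

*Case $|b_j-x|>2\kappa$.* Let $\mu$ be the sum of $d(s)$ over the states that use the sensor. Then $d(r)\ge\mu K/(2Z)$, so (7) gives $\mu\le12Z\gamma$. This bounds the expected number of all its readings.

*Case $|b_j-x|\le2\kappa$.* Suppose every threshold player with $|x-\theta|\ge\kappa$ plays $\mathbf 1\{x>\theta\}$. Then between $Kx-2$ and $Kx+1$ threshold players play 1. So $|\hat b_j-x|\le2\kappa$, and the reading is accurate. By (2) and (3), each such player plays otherwise at most $2Z\gamma/\kappa$ times in expectation. The expected number of inaccurate readings is thus at most $2K^2Z\gamma$.

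A union bound over the $2N$ sensors gives $\Pr(\text{faulty})\le2N(2K^2Z+3K)\gamma\le B\gamma$.

Finally, a non-faulty episode can enter $s_h$ only through a door opened by accurate readings. Both door conditions then imply $\omega(b_j)\le8\delta$, that is, $|b_j-1/2|\ge2\delta$, for all $j>h$. Accurate readings at $s_h$ therefore round to $u^h$. ∎

Lemma 9 has a consequence that we use twice:
$$\text{if every vector of accurate hub readings opens door }j,\text{ then }d(s_j)\ge(1-B\gamma)/Z.\tag{8}$$

### B.3 Proof of Lemma 6

For a lock, let $e_h=\pi\big((u,w)\ne(u^h,f(u^h))\mid s_h\big)$. For a tag state, let $e_j=\pi(\phi_j\ne z_j\mid s_j)$. Lemma 9 gives $d(s_h)\,\pi(u\ne u^h\mid s_h)\le B\gamma$ for each lock. Summing (2) over all $m$ players and applying (3)–(6), we get
$$\sum_{j=1}^Nd(s_j)\,e_j\le\frac{m\gamma}{\varepsilon}+(k+1)nB\gamma\le\frac{3knB\gamma}{\varepsilon}\le\frac{\delta}{2Z}.$$
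The second inequality uses $m\le knB$, and the third uses $\gamma\le\varepsilon/D$. Since $B\gamma\le1/2$, (8) yields:
$$\text{if every vector of accurate hub readings opens door }j,\text{ then }e_j\le\delta.\tag{9}$$
Tag doors are always open, so $|b_j-z_j|\le\delta$ for $j>n$. In particular, $u^n=z$.

We next show that $\omega(b_h)\le4\delta$ for $h=n,n-1,\dots,1$. Suppose this holds for all indices above $h$. If $b_h\le4\delta$, there is nothing to prove. Otherwise, all accurate readings satisfy Verify for door $h$. Then (9) gives $b_h\ge1-e_h\ge1-\delta$, as required.

Now proceed in the other direction, for $h=1,\dots,n$. Suppose $b_i\ge1-\delta$ for all $i<h$. Since $\omega(b_j)\le4\delta$ for every $j$, all accurate readings satisfy Advance for door $h$. By (9), $e_h\le\delta$, and so $b_h\ge1-\delta$.

At $h=n$ we obtain $\pi(w=f(z)\mid s_n)\ge1-\delta>\delta$. ∎

### B.4 Proof of Lemma 7

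We first prove the following for every lock $s_i$:
$$\text{if }\omega(b_j)\le8\delta\text{ for all }j>i,\ \ b_i\ge2\delta,\ \text{ and }\pi\text{ does not know }u^i,\text{ then }d(s_i)\le20B\gamma.\tag{10}$$
Under the first hypothesis, accurate readings at $s_i$ give the address $u^i$. So $\phi_i=1$ requires either $w=f(u^i)$, which has probability at most $\delta$, or an inaccurate reading. The latter therefore has conditional probability at least $b_i-\delta\ge\delta$. Lemma 9 gives $\delta\,d(s_i)\le B\gamma$, which proves (10).

Faulty episodes contribute at most $nB\gamma$ visits in expectation. Now let $s_h$ be a lock at which a non-faulty episode can make a premature visit. Then some accurate readings $\hat b$ open door $h$. By Lemma 9, the visited secret is $u^h$, and $\omega(b_j)\le8\delta$ for $j>h$. Since the visit is premature, $\pi$ does not know $u^h$ and fails to know one of its prerequisites. We claim that
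$$d(s_h)\le21ZB\gamma.$$

If $b_h\ge2\delta$, the claim follows from (10).

If $b_h<2\delta$, then $\hat b_h<3\delta$, so the door was opened by Advance. Hence $\omega(b_j)\le6\delta$ for all $j$, and $b_i\ge1-6\delta$ for all $i<h$. It follows that $u^i=1^{h-1-i}0u^h$ for $i<h$. These are exactly the prerequisites of $u^h$, so $\pi$ does not know $u^i$ for some $i<h$. For this $i$, (10) applies. Moreover, all accurate hub readings satisfy Verify for door $i$, so (8) applies too. Together they give
$$(1-B\gamma)/Z\le d(s_i)\le20B\gamma.$$
Thus $21ZB\gamma\ge1\ge d(s_h)$, which proves the claim.

Summing over the locks, the expected number of premature visits is at most $nB\gamma+21nZB\gamma\le22nZB\gamma$. ∎

### B.5 Proof of Lemma 8

Fix a secret $u$ of level $h$, and condition on the passwords of all other secrets. Call an episode *early* if $u$ was visited fewer than $\nu$ times before it. An episode visits $u$ at most once, so the early episodes contain at most $\nu$ visits to $u$. For $v\in\{0,1\}^k$, let $E_v$ be the event that, in some early episode $t\le T$, either $\pi_t(w=v\mid s_h)>\delta$ or $u$ is visited with $w=v$.

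We compare three laws of the interaction.

- $P_v$ is the true law when $f(u)=v$.
- $P_v'$ is the same, except that $\phi_h=0$ whenever the address is $u$.
- $P_0$ is like $P_v'$, but the password rewards at address $u$ also have mean zero. It does not depend on $v$.

We can couple $P_v$ and $P'_v$ so that they agree until $u$ is first visited with $w=v$. If that visit occurs in an early episode, then $E_v$ holds in both processes. Otherwise, all their early episodes agree. Hence $P_v(E_v)=P_v'(E_v)$.

Under $P'_v$ and $P_0$, draw the password rewards for the first $\nu$ visits to $u$ in advance, one for each visit, player and action. The event $E_v$ is the same function of this array and of independent randomness under both laws. Exactly $k\nu$ entries have mean $\varepsilon$ under $P_v'$ rather than zero. The likelihood ratio of the array therefore has second moment $(1+\varepsilon^2)^{k\nu}\le e^{k/4}\le2^{k/2}$ under $P_0$. By Cauchy–Schwarz,
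$$P'_v(E_v)\le\big(2^{k/2}P_0(E_v)\big)^{1/2}.$$

Each episode can trigger $E_v$ for at most $1/\delta+1=21$ strings $v$, so $\sum_vP_0(E_v)\le21T$. Jensen's inequality then gives
$$2^{-k}\sum_vP_v(E_v)\le\big(21T\cdot2^{-k/2}\big)^{1/2}=\sqrt{21T}\;2^{-3n}.$$
There are fewer than $2^{2n}$ secrets. By a union bound, the conclusion of the lemma fails with probability at most $\sqrt{21T}\,2^{-n}\le\sqrt{21T}/(16T^2)<1/2$. ∎
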